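# Between Iterated CVaR and Worst Path: The Exact Regret at Small Risk Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Wang and Huang (2023) prove two separate guarantees for risk-averse Reinforcement Learning (RL) over $K$ episodes of length $H$. On a fixed MDP, their regret bound for Iterated CVaR RL grows like $\sqrt K/\alpha$ as the risk level $\alpha$ decreases. At $\alpha=0$, called Worst Path RL, it is constant. We determine what is achievable in between.

Fix any tabular MDP $M$, and require regret at most $\alpha^\ell HK$ on all MDPs. As $\alpha\to0$ with $K$ sufficiently large, the least regret on $M$ converges, for non-integer $\ell$, to a step function of $\ell$ that we identify exactly. For large $\ell$ it is $(c(M)+o(1))\ell$, where $c(M)$ is the value of a linear program. In particular, the $\sqrt K$ guarantee can be combined, in polynomial time, with regret $O(1+\log K/\log(1/\alpha))$ on every fixed MDP. This rate cannot be improved when $c(M)>0$. We also find the optimal regret of Worst Path RL on every instance, and characterize when its best policy can be identified.

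## 1 Introduction

Risk-sensitive RL is meant for tasks in which a rare bad outcome matters more than average performance. Iterated CVaR RL (Du et al., 2023) evaluates each step by the lowest $\alpha$-fraction of the successor values. Worst Path RL is the endpoint $\alpha=0$, where only the lowest successor value counts.

The known results for the two problems do not meet. The regret bounds for Iterated CVaR RL diverge as $\alpha\to0$, while Worst Path RL has bounded regret, and Du et al. therefore use different algorithms for them. However, their lower bounds use transition probabilities of order $\alpha$, so the hard MDP changes with the risk level. This leaves open how far the bounds can be improved when the environment is fixed and the agent becomes more cautious.

A two-action example suggests the answer. A safe action pays $1/2$. A risky action pays $1$, except that with probability $\rho$ it crashes and pays $0$. At $\alpha=0$, one crash settles the matter. For $0<\alpha\le\rho$ the values are unchanged, but the agent must rule out a crash probability of $\alpha/4$, under which the risky action is better. Each crash makes this explanation less likely by a factor of order $\alpha$. An agent that may be wrong with probability $\delta$ should thus need about $\lceil\log(1/\delta)/\log(1/\alpha)\rceil$ crashes.

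An exact result for general MDPs faces three challenges. (i) Only a bounded number of observations matter, so the usual bounds on expected information are too coarse. (ii) One transition can refute many explanations, and many policies can produce it at different costs. (iii) The agent is not told that $\alpha$ is small relative to the transition probabilities, and must keep its guarantee when it is not.

Our contributions are as follows.

- We give a polynomial-time algorithm that keeps the worst-case bound of Du et al. and has regret $O(1+\log K/\log(1/\alpha))$ on every fixed MDP at small $\alpha$. A lower bound matches its dependence on all parameters, apart from a factor $\log(SA)$ in the constant term (Theorems 1 and 2).
- We determine, on every MDP, the exact limiting trade-off between its regret and the worst-case regret (Theorems 3 and 4). This is our main result.
- We show that best policy identification moves in the opposite direction. Its cost is of order $1/\alpha$ on every MDP outside an explicit class (Theorem 5).
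- For Worst Path RL, we find the optimal constant regret and settle the identification question left open by Du et al. (Theorem 6).

All proofs are in the Appendix.

## 2 Related Work

**Iterated risk measures.** After Du et al. (2023), worst-case bounds were obtained for recursive certainty equivalents (Xu et al., 2023) and with function approximation (Chen et al., 2024). Liang and Luo (2024) prove a gap-dependent $O(\log K)$ bound, whose coefficient for CVaR is of order $\alpha^{-2(H-1)}$. All these bounds diverge as $\alpha\to0$.

Deng et al. (2025) note that Iterated CVaR equals the Worst Path criterion when $\alpha$ is below the least positive transition probability, and study that case with a generative model. Mortensen and Talebi (2026) show that the essential infimum admits no uniform PAC bound. Our identification results concern each instance separately.

**CVaR bandits.** Galichet et al. (2013) study the limit $\alpha\to0$ of a CVaR bandit algorithm. The closest earlier result is by Baudry et al. (2021), who find the optimal coefficient of $\log K$ at fixed $\alpha$. In our example their information term is asymptotic to $\rho\log(1/\alpha)$. So for bandits, the rate $\log K/\log(1/\alpha)$ is implicit in their work when $K\to\infty$ first. That order of limits does not reveal bounded regret or the steps.

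**Instance-optimal learning.** Change of measure and allocation programs go back to Lai and Robbins (1985) and Graves and Lai (1997); see Ok et al. (2018) for MDPs. Our second algorithm follows the estimate, test and commit pattern of Lattimore and Szepesvári (2017) and Dong and Ma (2023). Trading regret on favored instances against worst-case regret is in the spirit of Lattimore (2015).

## 3 Problem Formulation

**Conditional Value-at-Risk.** For a distribution $p$ on a finite set, a function $f$ with values in $[0,H]$, and $\alpha\in(0,1]$, we use the standard representations (Shapiro et al., 2021)
$$\mathrm{CVaR}^\alpha_p(f)=\max_{z\in[0,H]}\Big\{z-\tfrac1\alpha\mathbb E_p(z-f)^+\Big\}=\min\big\{q^\top f:\ q\text{ a distribution},\ q\le p/\alpha\big\}.\tag{1}$$
At $\alpha=0$, it is the minimum of $f$ over the support of $p$.

**Iterated CVaR RL.** There are $S$ states, $A$ actions, a horizon $H$, an initial state $s_1$ and known rewards $r(s,a)\in[0,1]$. An *instance* $M$ is an unknown transition kernel $p$. In each episode, a possibly randomized algorithm picks a policy from the set $\Pi$ of deterministic Markov policies and observes $H$ transitions. Values are given by $V^\pi_{H+1}=0$ and
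$$V_h^\pi(s)=r(x)+\mathrm{CVaR}^\alpha_{p(\cdot|x)}(V^\pi_{h+1}),\qquad x=(s,\pi_h(s)).$$
Write $V^\pi=V_1^\pi(s_1)$ and $V^*=\max_\pi V^\pi$. The expected regret is $R_M(K)=\mathbb E\sum_{k\le K}(V^*-V^{\pi^k})$.

For a state-action pair $x$, let $p_x$ be the least positive entry of $p(\cdot|x)$, and let $p_{\min}=\min_xp_x$. For a reachable pair, let $\upsilon_x$ be the least positive probability, over policies, of visiting $x$ in an episode. Let $w_{\min}$ be the least positive probability, over policies, states and steps, of being in that state at that step. Put $\kappa=\min\{1/w_{\min},\alpha^{1-H}\}$. Constants in $O_M(\cdot)$ may depend on $M,S,A,H$ and $r$.

**Reliability.** For $\delta\in(0,1)$, an algorithm is *$\delta$-reliable* if $R_{M'}(K)\le\delta HK$ for every instance $M'$. We study
$$R^*(M;\alpha,\delta,K)=\inf\{R_M(K):\text{ the algorithm is }\delta\text{-reliable at level }\alpha\}.$$

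**Rivals.** A *graph* $G$ is a set of edges $(x,s')$ with at least one edge from each pair $x$. Let $v^\pi(G)$ be the least total reward of an $H$-step path from $s_1$ that follows $\pi$ and stays in $G$. Let $v(G)=\max_\pi v^\pi(G)$. For the support $G_M$ of $p$, put
$$v^*=v(G_M),\qquad\Delta_\pi=v^*-v^\pi(G_M).$$
When $\alpha\le p_{\min}$, these are the optimal value and the policy gaps of $M$ (Lemma 1).

A *rival* of $M$ is a graph $G$ with $v(G)>v^*$. A transition *contradicts* $G$ if it is not an edge of $G$. Let $\tau_m$ be the number of episodes until every rival has been contradicted at least $m$ times. Define
$$\Gamma_m(M)=\inf\ \mathbb E_M\sum_{k\le\tau_m}\Delta_{\pi^k},\tag{2}$$
over all adaptive strategies with $\tau_m<\infty$ almost surely.

Let $\mu_\pi(G)$ be the expected number of contradictions of $G$ in one episode of $\pi$ in $M$. The fractional version of (2) is
$$c(M)=\min\Big\{\sum_\pi\lambda_\pi\Delta_\pi:\ \lambda\ge0,\ \sum_\pi\lambda_\pi\mu_\pi(G)\ge1\text{ for every rival }G\Big\}.\tag{3}$$
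Both quantities are finite and independent of $\alpha$. They are positive exactly when some rival cannot be contradicted by any optimal policy (Lemma 2).

## 4 Iterated CVaR RL with Regret Minimization

### 4.1 Algorithm ICVaR-Cap and Regret Upper Bound

If a successor has probability at least $\alpha$, its value bounds the CVaR from above. For small $\alpha$, establishing this takes far fewer samples than estimating the CVaR through its Lipschitz constant $H/\alpha$. ICVaR-Cap adds this bound to the optimistic value iteration of Du et al.

> **Algorithm 1: ICVaR-Cap$(\alpha,\delta,K)$**
>
> Let $n_k(x)$ and $\hat p^k$ be the counts and the empirical kernel before episode $k$. Put $L=\log(2KHSA)$ and $b_k(x)=\frac H\alpha\sqrt{SL/n_k(x)}$. In episode $k$:
>
> 1. Set $\bar V_{H+1}=0$. For $h=H,\dots,1$, compute
> $$\bar Q_h(x)=r(x)+\min\Big\{H-h,\ \ \mathrm{CVaR}^\alpha_{\hat p^k(\cdot|x)}(\bar V_{h+1})+b_k(x),\ \min_{(x,s')\text{ confirmed}}\bar V_{h+1}(s')\Big\}$$
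> and $\bar V_h(s)=\max_a\bar Q_h(s,a)$. Omit the middle term if $\alpha=0$ or $n_k(x)=0$.
> 2. Play the greedy policy.
> 3. After each visit to $x$, permanently *confirm* every edge that has occurred $j\ge1$ times in the $n$ visits to $x$ so far and satisfies
> $$\Pr[\mathrm{Bin}(n,\alpha)\ge j]\le\frac{\delta}{S^2A\,j(j+1)}.$$

**Theorem 1 (Regret Upper Bound).** *ICVaR-Cap satisfies both bounds below, with universal constants.*

*(a) For every $\alpha>0$ and every $M$,*
$$R_M(K)\le\delta HK+O\Big(\sqrt\kappa\,\frac{HS\sqrt{KHA}}{\alpha}\,L\Big).$$

*(b) If $0\le\alpha\le p_{\min}/2$, then*
$$R_M(K)=O\bigg(\sum_{x\text{ reachable}}\frac{H}{\upsilon_xp_x}\Big(\log(2SA)+\frac{\log(1/\delta)}{\log(p_x/\alpha)}\Big)\bigg),$$
*where the last fraction is zero at $\alpha=0$.*

**Remark 1.** Take $\delta=1/K$. Part (a) is the bound of Theorem 1 of Du et al., in expectation. Part (b) gives their Worst Path bound (their Theorem 4) at $\alpha=0$, and keeps the regret bounded for any $K$ polynomial in $1/\alpha$. In contrast, the bonuses of their algorithm ICVaR-RM are at least $H$ whenever $K\le1/(H\alpha^2)$. In that range all its optimistic Q-values equal $H$.

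### 4.2 Regret Lower Bounds

We first show that the parameters in Theorem 1(b) are the right ones.

**Theorem 2 (Explicit Lower Bound).** *Let $S\ge5$, $A\ge2$, $H\ge8(2+\lceil\log_AS\rceil)$ and $0<\rho\le\upsilon\le1/2$. There is an MDP $M$ with $p_{\min}=\rho$, and $\upsilon_xp_x\ge\upsilon\rho$ for all reachable $x$, with the following property. For all $0<\alpha\le\rho/2$, $\delta\le1/64$ and $K$, every $\delta$-reliable algorithm has*
$$R_M(K)=\Omega\bigg(\frac{HSA}{\upsilon\rho}\Big(1+\frac{\log(1/\delta)}{\log(\rho/\alpha)}\Big)\bigg),$$
*with a universal constant.*

The next bound holds on every instance and loses no constant factor in the limit.

**Theorem 3 (Lower Bound on Every Instance).** *For every $M$ there is $C\ge1$ such that, for all $0<\alpha\le p_{\min}$, $\delta$, $K$ and integers $m\ge1$,*
$$R^*(M;\alpha,\delta,K)\ge\frac{\Gamma_m(M)}{1+C\,\Gamma_m(M)/K}\Big(1-C\delta\,(C/\alpha)^{m-1}\Big).$$

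*Lower Bound Analysis.* Given a rival $G$, we multiply the probability of each edge outside $G$ by a small multiple of $\alpha$. CVaR then almost ignores these edges, so the optimal value exceeds $v^*$. A history with fewer than $m$ contradictions loses a factor of order at most $\alpha^{-(m-1)}$ in likelihood. A reliable algorithm cannot settle on an optimal policy of $M$ after such a history, unless that policy itself contradicts $G$. It must therefore solve problem (2) with probability close to one.

### 4.3 Algorithm ICVaR-LP and the Exact Regret

To *commit to $(\pi,v)$* means to play $\pi$ until an episode has total reward below $v$.

> **Algorithm 2: ICVaR-LP$(\alpha,\delta,K)$**
>
> Put $\ell=\log(1/\delta)/\log(1/\alpha)$, $n_0=\lceil\sqrt\ell\rceil$ and $\eta=\ell^{-1/8}+(\log(1/\alpha))^{-1/2}$.
>
> 1. Play each policy $n_0$ times. Let $\hat v^\pi$ be its least observed total reward, and $\hat\mu_\pi(G)$ its average number of contradictions of $G$. Let $\hat\pi$ attain $\hat v=\max_\pi\hat v^\pi$.
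> 2. Solve (3) with costs $\hat v-\hat v^\pi$, coefficients $\hat\mu$, and the graphs with $v(G)>\hat v$. Take an optimal $\hat\lambda$ with the smallest sum of entries. Play each $\pi$ for $\lceil(1+\eta)\ell\hat\lambda_\pi\rceil$ episodes, $n$ episodes in total.
> 3. If step 2 contradicted each of these graphs at least $\ell+(SHn+2)/\log(1/\alpha)$ times, commit to $(\hat\pi,\hat v)$.
> 4. In any remaining episodes, run a fresh copy of ICVaR-Cap$(\alpha,\delta/2,K)$.

We consider regret budgets $\delta HK$ that dominate the worst-case bound of Du et al.:
$$\alpha^{-(H+1)/2}\sqrt K\,\log(2K)=o(\delta K).\tag{4}$$

**Theorem 4 (Exact Regret).** *Fix $M$. Let $\alpha\to0$, and let $\delta=\alpha^\ell$ and $K$ satisfy (4).*

*(a) If $\ell>0$ is fixed and not an integer, then*
$$R^*(M;\alpha,\delta,K)\longrightarrow\Gamma_{\lceil\ell\rceil}(M).$$
*For integer $\ell\ge1$, all limit points lie in $[\Gamma_\ell(M),\Gamma_{\ell+1}(M)]$.*

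*(b) If $\ell\to\infty$ at any rate, then*
$$R^*(M;\alpha,\delta,K)=\big(c(M)+o(1)\big)\frac{\log(1/\delta)}{\log(1/\alpha)}.$$
*ICVaR-LP, which does not depend on $M$, is eventually $\delta$-reliable and attains this value.*

**Remark 2.** Require worst-case regret $HK^{1-\gamma}$ with $0<\gamma<1/2$. Then (4) holds whenever $K\ge\alpha^{-t}$ for a fixed $t>(H+1)/(1-2\gamma)$. The optimal regret is a step function of $\log K/\log(1/\alpha)$, with asymptotic slope $\gamma\,c(M)$.

Together with Theorem 1, this shows how far the constant regret of Worst Path RL extends. If $c(M)>0$, then bounded regret on $M$ as $\alpha\to0$ is compatible with the $\sqrt K$ guarantee of Du et al. **if and only if $K$ is polynomially bounded in $1/\alpha$**. Indeed, when $\log K/\log(1/\alpha)\to\infty$, that guarantee implies $K^{-1/4}$-reliability.

The algorithm attaining part (a) is tuned to $M$, while remaining reliable on all instances. Thus $\Gamma_{\lceil\ell\rceil}(M)$ is the largest lower bound valid for all reliable algorithms.

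## 5 Iterated CVaR RL with Best Policy Identification

An algorithm is *$(\varepsilon,\delta)$-correct* if, on every instance, the probability that it stops and returns a policy with $V^\pi<V^*-\varepsilon$ is at most $\delta$.

Let $E_M$ be the set of edges that some policy traverses with positive probability. Call $M$ *$\varepsilon$-decidable* if a single policy $\pi$ satisfies $v^\pi(G)\ge v(G)-\varepsilon$ for every graph $G\supseteq E_M$.

The example of Section 1 is decidable, because a crash already gives the risky action the lowest possible value. If that action also pays $1/4$ up front, the example is not $\varepsilon$-decidable for $\varepsilon<1/4$. An unseen crash of the safe action would then reverse the ranking.

**Theorem 5 (Sample Complexity).** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.*

*(a) There is an $(\varepsilon,\delta)$-correct algorithm that uses $O_M\big(\log(1/\delta)/(\alpha\varepsilon)\big)$ episodes in expectation whenever $0<\alpha\le p_{\min}/2$.*

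*(b) If $M$ is not $\varepsilon$-decidable and $0<\alpha\le1/(2S)$, every $(\varepsilon,\delta)$-correct algorithm uses at least $\frac1{4SH\alpha}\log\frac1{2|\Pi|\delta}$ episodes in expectation on $M$.*

**Remark 3.** On a fixed undecidable instance and for small $\delta$, the factor $\alpha^{-2}$ in Theorem 3 of Du et al. can be improved to $\alpha^{-1}$, and no further. Identification must exclude unseen transitions of probability about $\alpha$. A regret minimizer can instead wait for them to occur.

## 6 Worst Path RL

Now let $\alpha=0$. As in Du et al., an algorithm is *consistent* if its regret is $o(K)$ on every instance.

**Theorem 6.** *The following hold in Worst Path RL.*

*(a) Every consistent algorithm has $\liminf_KR_M(K)\ge\Gamma_1(M)$ on every $M$. Conversely, for every $M$ and $\xi>0$, some algorithm has bounded regret on each instance and regret at most $\Gamma_1(M)+\xi$ on $M$.*

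*(b) The instance of Theorem 2 has $\Gamma_1(M)=\Omega(HSA/(\upsilon\rho))$.*

*(c) One identification algorithm never errs and stops in finite expected time on every $\varepsilon$-decidable instance. On any other instance, every $(\varepsilon,\delta)$-correct algorithm stops with probability at most $|\Pi|\delta$.*

**Remark 4.** The upper bound of Du et al. sums $H/(\upsilon_xp_x)$ over all pairs, while their lower bound contains only one such term. Part (b) shows that the sum is necessary.

## 7 Conclusion

On a fixed MDP, Iterated CVaR RL passes into Worst Path RL at the rate $\log K/\log(1/\alpha)$, and the cost of contradicting rival graphs gives the exact constants. These results concern risk levels below $p_{\min}$ and leave the minimax rate unchanged. We have not determined the limit at integer $\ell$, or whether the term $\log(2SA)$ in Theorem 1(b) is needed. ICVaR-LP enumerates policies and graphs, and an efficient version remains open.

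# Appendix

## A Values and Rivals

**Lemma 1.** *Fix an instance, a policy $\pi$ and a graph $G$. In (a) and (b), the hypothesis is needed only at pairs that $\pi$ can reach within $G$.*

*(a) If each edge of $G$ has probability positive and at least $\alpha$, then $V^\pi\le v^\pi(G)$.*

*(b) If each pair gives mass at most $\theta\alpha$ to edges outside $G$, then $V^\pi\ge v^\pi(G)-\theta H^2$.*

*(c) If $\alpha>0$ and $v\in[0,H]$, then $V^\pi\ge v-H\alpha^{1-H}\Pr_\pi[\text{total reward}<v]$.*

*In particular, $V^\pi=v^\pi(G_M)$ when $\alpha\le p_{\min}$.*

*Proof.* In (a), the point mass on any successor in $G$ is feasible in (1). So the CVaR is at most the minimum over these successors. In (b), every feasible $q$ gives mass at most $\theta$ to the other successors. So the CVaR is at least that minimum minus $\theta H$. Both statements are immediate at $\alpha=0$. Backward induction proves (a) and (b).

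For (c), choose a minimizer in (1) at each step and state. Then $V^\pi$ is the expected total reward of the resulting Markov chain. The total reward depends on $H-1$ transitions, whose law has density at most $\alpha^{1-H}$ with respect to the true law. ∎

Call a rival *costly* if $\mu_\pi(G)=0$ for every $\pi$ with $\Delta_\pi=0$.

**Lemma 2.** *Restricting (2) and (3) to costly rivals changes neither value. Moreover, $m\,c(M)\le\Gamma_m(M)<\infty$, and both values are positive exactly when a costly rival exists.*

*Proof.* Let $\pi$ be the best policy of a rival $G$. In $M$, it has a trajectory of positive probability with total reward at most $v^*<v(G)$. This trajectory contradicts $G$. Hence (3) is feasible, and cycling through $\Pi$ gives $\mathbb E\tau_m<\infty$.

Rivals that are not costly can be handled last, at no cost, by cycling through the optimal policies. Likewise, their constraints in (3) can be met by adding weight to optimal policies.

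Take a strategy of finite cost. For suboptimal $\pi$, let $m\lambda_\pi$ be its expected number of plays up to $\tau_m$, and set $\lambda_\pi=0$ otherwise. The event $\{k\le\tau_m\}$ is determined before episode $k$. So the expected number of contradictions of a costly $G$ up to $\tau_m$ is $m\sum_\pi\lambda_\pi\mu_\pi(G)$, and this is at least $m$. Thus $\lambda$ is feasible for the restricted program, and $\Gamma_m\ge m\,c(M)$.

Finally, a costly rival forces positive weight on a suboptimal policy. Without one, both values are zero. ∎

## B Proofs for Regret Minimization

### B.1 Proof of Theorem 1

We regard the successors of each pair as an i.i.d. sequence, revealed one visit at a time.

**Lemma 3 (Confirmation).** *With probability at least $1-\delta$, no edge of probability below $\alpha$ is ever confirmed. If $\alpha\le p_x/2$, the number $T_x$ of visits needed to confirm all edges of $G_M$ at $x$ satisfies*
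$$\mathbb ET_x=O\bigg(\frac1{p_x}\Big(\log(2SA)+\frac{\log(1/\delta)}{\log(p_x/\alpha)}\Big)\bigg).$$

*Proof.* Fix an edge of probability below $\alpha$ and a count $j$. Let $n_j$ be the largest $n$ for which $(n,j)$ passes the test, if there is one. Confirmation with count $j$ requires at least $j$ occurrences in the first $n_j$ draws. This has probability at most $\delta/(S^2Aj(j+1))$. Summing over $j$ and over edges proves the first claim.

For the second, let $\alpha>0$ and $y=\log(p_x/\alpha)\ge\log2$. Suppose an edge has count $j\ge\frac34np_x$ after $n\ge1$ visits. Then $z=n\alpha/j\le\frac43e^{-y}\le\frac23$, and the Chernoff bound gives
$$\Pr[\mathrm{Bin}(n,\alpha)\ge j]\le(ze^{1-z})^j\le e^{-jy/10}.$$
The last step uses $y-\log\frac43-1+\frac43e^{-y}\ge y/10$. This holds at $y=\log2$, and the left side has derivative at least $1/3$ afterwards.

We also have $j(j+1)\le C_0e^{jy/20}$ for a universal $C_0$. So the test passes if
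$$n\ge n_1:=\Big\lceil\frac{80}{3p_xy}\log\frac{C_0S^2A}\delta\Big\rceil.$$
At $\alpha=0$ the same holds with $n_1=1$. The lower-tail Chernoff bound now gives $\Pr[T_x>n]\le Se^{-np_x/32}$ for $n\ge n_1$. Hence $\mathbb ET_x\le n_1+O(\log(2S)/p_x)$. ∎

*Proof of part (b).* All observed edges lie in $G_M$. Each term of the minimum in Algorithm 1 is therefore at least the minimum of $\bar V_{h+1}$ over the support of $p(\cdot|x)$. Since $\alpha\le p_{\min}$, induction gives $\bar V_1(s_1)\ge V^*$ almost surely.

Call $x$ *finished* once all its edges in $G_M$ are confirmed. Suppose every pair that $\pi^k$ can visit is finished at the start of episode $k$. The third term and backward induction give $\bar V_1(s_1)\le V^{\pi^k}$, so $\pi^k$ is optimal.

Each suboptimal episode can thus be charged to an unfinished pair $x$ that it visits with conditional probability at least $\upsilon_x$. At most $T_x$ episodes start with $x$ unfinished and visit $x$. Hence $R_M(K)\le H\sum_x\mathbb ET_x/\upsilon_x$, and Lemma 3 applies. ∎

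*Proof of part (a).* We follow the distorted visitation argument of Du et al. Apply Hoeffding's inequality to each subset of states, each pair and each count up to $KH$. With probability at least $1-1/K$, every empirical kernel is within $\sqrt{SL/n_k(x)}$ of the truth in total variation. By the first formula in (1), empirical and true CVaRs then differ by at most $b_k(x)$.

Suppose also that no edge is falsely confirmed. The failure of either event contributes at most $\delta HK+H$ to the regret. On both events, each term of the minimum is at least $\mathrm{CVaR}^\alpha_{p(\cdot|x)}(\bar V_{h+1})$, so $\bar V$ is optimistic.

Put $D_h=\bar V_h-V_h^{\pi^k}\ge0$. At $x=(s,\pi_h^k(s))$, let $q$ be a minimizer in (1) for $V_{h+1}^{\pi^k}$. It is also feasible for $\bar V_{h+1}$, so
$$D_h(s)\le\min\{H,2b_k(x)\}+q^\top D_{h+1}.$$
The regret of episode $k$ is therefore at most $\sum_{h,x}\tilde w_{kh}(x)\min\{H,2b_k(x)\}$, where $\tilde w_{kh}$ is the visitation distribution under these minimizers. Let $w_{kh}$ be the true visitation distribution. We have $\tilde w_{kh}\le\alpha^{1-H}w_{kh}$ and $\tilde w_{kh}\le1$, so $\tilde w_{kh}\le\kappa w_{kh}$.

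Each pair has fewer than $2H$ visits in episodes with $n_k(x)<H$. These terms contribute at most $2\kappa H^2SA$ in expectation. Since the regret never exceeds $HK$, we may replace this by $\min\{HK,2\kappa H^2SA\}\le H\sqrt{2\kappa KHSA}$.

If the $i$-th visit to $x$ occurs with $n_k(x)\ge H$, then $i\ge2$ and $n_k(x)\ge i/2$. The sum of $1/n_k(x)$ over all such visits is at most $2SAL$. By Cauchy–Schwarz, the remaining terms contribute at most
$$\frac{2H\sqrt{SL}}\alpha\,\sqrt{KH}\,\sqrt{2\kappa SAL}.\qquad∎$$

### B.2 Proof of Theorem 2

**Instance.** We use a tree, as in Domingues et al. (2021). Three absorbing states $s_+,s_\circ,s_-$ have rewards $1,\frac12,0$. All other rewards are $1$.

Arrange $S-4$ states, level by level, in an $A$-ary tree with deterministic moves from parents to children. From $s_1$, every action leads to the root with probability $\upsilon$, and to $s_+$ otherwise.

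The tree has $J+1$ unused pairs, called *exits*, where $J=(S-4)(A-1)\ge SA/10$. One exit is safe and leads to $s_\circ$. Each of the others is risky: it leads to $s_-$ with probability $\rho$, and to $s_+$ otherwise. Then $p_{\min}=\rho$ and $\upsilon_xp_x\ge\upsilon\rho$ for all reachable $x$.

Each policy selects one exit, at a step no later than $H/8$. Since $\upsilon\ge\alpha$, the first CVaR equals the value of the root. The safe exit has value in $[H/2,9H/16]$. Each risky exit has value at most $H/8$, and thus gap at least $3H/8$.

**Alternatives.** Let $M_i$ lower the probability of $s_-$ at risky exit $i$ to $\alpha/4$. In $M_i$, this exit has value at least $3H/4$, so every other exit has gap at least $3H/16$.

Let $U_i$ count the episodes that select exit $i$, and let $N_i$ count its transitions to $s_-$. Reliability on $M$ and on $M_i$ gives
$$\Pr\nolimits_M[U_i>K/2]\le\tfrac{16}3\delta\le\tfrac14,\qquad\Pr\nolimits_{M_i}[U_i\le K/2]\le16\delta.$$
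The likelihood ratio of $M_i$ to $M$ is at least $(\alpha/(4\rho))^{N_i}$. For $m=1+\big\lfloor\log\frac1{64\delta}\big/\log\frac{4\rho}\alpha\big\rfloor$, it follows that
$$\Pr\nolimits_M[N_i<m,\ U_i\le K/2]\le16\delta(4\rho/\alpha)^{m-1}\le\tfrac14.$$
Therefore $\upsilon\rho\,\mathbb E_MU_i=\mathbb E_MN_i\ge m/2$, and $R_M(K)\ge3HJm/(16\upsilon\rho)$.

Finally, $\log8\le\log(4\rho/\alpha)\le3\log(\rho/\alpha)$. This gives $1+\log(1/\delta)/\log(\rho/\alpha)\le1+3(m+2)\le10m$. ∎

### B.3 Proof of Theorem 3

By Lemma 2, we may define $\tau_m$ using only the set $\mathcal G$ of costly rivals, and assume that $\mathcal G$ is nonempty. Let $\Delta$ be the least positive policy gap. Put $d=\min_{G\in\mathcal G}v(G)-v^*>0$ and $\theta=d/(2H^2)\le1$.

**Alternatives.** For $G\in\mathcal G$, define $M_G$ as follows. At each pair, multiply the probability of every edge outside $G$ by $\theta\alpha$, and add the removed mass to one edge of $G$. This instance has three properties.

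1. By Lemma 1(b), its optimal value is at least $v(G)-\theta H^2\ge v^*+d/2$.
2. An optimal policy of $M$ never contradicts $G$, so it visits only pairs whose kernel is unchanged. Its value in $M_G$ is still $v^*$.
3. No edge of $G$ loses probability. A history with fewer than $m$ contradictions of $G$ is thus at least $(\theta\alpha)^{m-1}$ times as likely under $M_G$ as under $M$.

**Every rival is contradicted.** Fix a $\delta$-reliable algorithm, and write $R=R_M(K)$. Let $\mathcal E_G$ be the event that $G$ is contradicted fewer than $m$ times and at least $K/2$ episodes use optimal policies of $M$.

Properties 1 and 2 give $\Pr_{M_G}[\mathcal E_G]\cdot dK/4\le\delta HK$. By property 3,
$$\Pr\nolimits_M[\mathcal E_G]\le\frac{4H}d\,\delta\,(\theta\alpha)^{1-m}.$$
By Markov's inequality, more than $K/2$ episodes are suboptimal in $M$ with probability at most $2R/(\Delta K)$. With $C=\max\{1/\theta,\ 4H|\mathcal G|/d,\ 2/\Delta\}$, a union bound gives
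$$\Pr\nolimits_M[\tau_m>K]\le C\delta(C/\alpha)^{m-1}+CR/K.$$

**Reduction to (2).** Follow the algorithm for $K$ episodes. If $\tau_m>K$, start afresh with a strategy whose cost is arbitrarily close to $\Gamma_m$. The combined strategy is admissible in (2), so
$$\Gamma_m\le R+\Gamma_m\big(C\delta(C/\alpha)^{m-1}+CR/K\big).$$
Rearranging proves the theorem. ∎

### B.4 Proof of Theorem 4

Condition (4) implies $K\to\infty$ and $\alpha^{1-H}=o(\delta K)$. Eventually it also implies $\delta K\ge\sqrt K$ and $\ell\le\log K$.

**Lower bounds.** For (a), apply Theorem 3 with $m=\lceil\ell\rceil$. Since $m-1<\ell$, we have $\delta(C/\alpha)^{m-1}\to0$.

For (b), fix $\xi\in(0,1)$ and take $m=\lceil(1-\xi)\ell\rceil$. Then $\delta(C/\alpha)^{m-1}\le(C\alpha^\xi)^\ell\to0$. The map $y\mapsto y/(1+Cy/K)$ is increasing, $\Gamma_m\ge m\,c(M)$, and $m/K\to0$. Hence $\liminf R^*/\ell\ge(1-\xi)c(M)$. Let $\xi\to0$.

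Both upper bounds use the following lemma.

**Lemma 4 (Commitment).** *Let $0<\alpha\le1/S$. In any instance $M'$, the edges of probability at least $\alpha$ form a graph $G'$ with $V^*\le v(G')$. Each transition contradicts $G'$ with conditional probability at most $S\alpha$. If $V^*\le v\le H$, committing to any $(\pi,v)$ has expected regret at most $H\alpha^{1-H}$.*

*Proof.* Each pair has an edge of probability at least $1/S$, and at most $S$ edges of probability below $\alpha$. Lemma 1(a) gives $V^*\le v(G')$.

Let $q$ be the probability that an episode of $\pi$ has total reward below $v$. By Lemma 1(c), each episode has regret at most $H\alpha^{1-H}q$. If $q>0$, the commitment lasts at most $1/q$ episodes in expectation. ∎

We call ICVaR-Cap$(\alpha,\delta/2,K)$ the *fallback*. By Theorem 1 and (4), its regret is at most $(\frac12+o(1))\delta HK$ uniformly over instances, and $O_M(1+\ell)$ on $M$. Running it for fewer episodes cannot increase its regret.

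**Upper bound in (a).** Let $m=\lfloor\ell\rfloor+1$ and $\xi>0$. Choose a strategy for (2) of cost at most $\Gamma_m+\xi$, and an integer $T$ with $\Pr_M[\tau_m>T]\le\xi$. Neither depends on $\alpha$. Extend the strategy arbitrarily to histories that are impossible in $M$.

Follow this strategy for $\min\{\tau_m,T\}$ episodes. If $\tau_m\le T$, commit to $(\pi^*,v^*)$, where $\pi^*$ is optimal in $M$. Use the fallback in any remaining episodes.

On $M$, a commitment never ends and has no regret. So the regret is at most $\Gamma_m+\xi+\xi\,O_M(1+\ell)$.

Now take any $M'$. If its optimal value exceeds $v^*$, its graph $G'$ from Lemma 4 is a rival of $M$. A commitment then requires $m$ contradictions of $G'$ among $TH$ transitions. This has probability at most $(THS\alpha)^m$, which is $o(\delta)$ because $m>\ell$. Otherwise, Lemma 4 bounds the cost of the commitment. In both cases the regret is at most
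$$HT+o(\delta)HK+H\alpha^{1-H}+\big(\tfrac12+o(1)\big)\delta HK,$$
uniformly in $M'$. The algorithm is thus eventually $\delta$-reliable. Letting $\xi\to0$ gives $\limsup R^*\le\Gamma_m$.

**ICVaR-LP is well defined.** If $v(G)>\hat v$, the best policy of $G$ had an episode in step 1 with total reward below $v(G)$. That episode contradicted $G$, so the empirical program is feasible.

Each $\hat\lambda_\pi$ is at most the reciprocal of its least positive coefficient, and is zero if it has none. Otherwise we could lower it without violating a constraint or raising the cost. Positive coefficients are at least $1/n_0$. So steps 1 and 2 take $O(|\Pi|\ell^{3/2})=o(\delta K)$ episodes on every instance.

**Reliability of ICVaR-LP.** Take any $M'$ and condition on step 1, which fixes $n$. Let $N$ count the contradictions of $G'$ in step 2. By Lemma 4, $\mathbb E\alpha^{-N}\le(1+S)^{Hn}\le e^{SHn}$. Markov's inequality gives
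$$\Pr\Big[N\ge\ell+\frac{SHn+2}{\log(1/\alpha)}\Big]\le e^{-2}\delta\le\frac\delta4.$$
If the optimal value of $M'$ exceeds $\hat v$, then $v(G')>\hat v$, and the algorithm commits with probability at most $\delta/4$. Otherwise, the commitment costs at most $H\alpha^{1-H}$. Including the fallback, the regret is at most $(\frac34+o(1))\delta HK$, uniformly in $M'$.

**Regret of ICVaR-LP on $M$.** Here $\eta\to0$. Let $\mathcal F$ be the event that, for each policy, every trajectory of positive probability has frequency in step 1 within a factor $1\pm\eta/4$ of that probability. Chernoff bounds and $\eta^2n_0\ge\ell^{1/4}$ give $\Pr[\mathcal F^c]=O_M(e^{-c_0\ell^{1/4}})$ for some $c_0=c_0(M)>0$.

On $\mathcal F$ every such trajectory is seen, so the estimated values, costs and rivals are exact. Also, $\hat\mu$ is within a factor $1\pm\eta/4$ of $\mu$. Consequently,
$$\sum_\pi\hat\lambda_\pi\Delta_\pi\le\frac{c(M)}{1-\eta/4},\qquad\hat\lambda_\pi=O_M(1),\qquad n=O_M(\ell).$$
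In step 2, the number of contradictions of each rival has conditional mean at least $(1+\eta)\ell/(1+\eta/4)\ge(1+\eta/2)\ell$, and variance at most $H^2n$. The threshold of step 3 is $\ell+O_M(\eta^2\ell)$. By Chebyshev's inequality, the test fails with probability $O_M(1/(\eta^2\ell))=o(1)$. If it passes, the algorithm plays an optimal policy to the end.

The regret is therefore at most
$$O_M(\sqrt\ell)+\frac{1+\eta}{1-\eta/4}\,c(M)\,\ell+\Pr[\mathcal F^c]\,O_M(\ell^{3/2})+o(1)\,O_M(\ell)=(c(M)+o(1))\ell.$$
The four terms come from step 1 and rounding, step 2 on $\mathcal F$, step 2 outside $\mathcal F$, and the fallback. ∎

## C Proofs for Best Policy Identification

*Proof of Theorem 5(a).* Play a uniformly random policy in each episode, and confirm edges as in Algorithm 1 with parameter $\delta/2$. Put
$$n_2=\Big\lceil\frac{SH^2}{\alpha\varepsilon}\log\frac{2S^2A}\delta\Big\rceil.$$
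Let $\hat G$ consist of the observed edges, completed arbitrarily at unvisited pairs. Stop when every pair reachable in $\hat G$ has at least $n_2$ visits and all its observed edges are confirmed. Return the best policy of $\hat G$.

With probability at least $1-\delta$, no edge is falsely confirmed, and every edge of probability at least $\alpha\varepsilon/(SH^2)$ occurs among the first $n_2$ draws of its pair. On this event, Lemma 1 gives $v^\pi(\hat G)-\varepsilon\le V^\pi\le v^\pi(\hat G)$ for all $\pi$ at stopping. The returned policy is then $\varepsilon$-optimal.

On $M$, the algorithm has stopped once every reachable pair $x$ has $\max\{n_2,T_x\}$ visits. Each episode visits $x$ with probability at least $\upsilon_x/|\Pi|$. The expected number of episodes is thus at most $\sum_x|\Pi|(n_2+\mathbb ET_x)/\upsilon_x$, and Lemma 3 completes the proof. ∎

*Proof of Theorem 5(b).* Let $\beta\in(0,1/(2S)]$ with $\beta\ge\alpha$. For each $\pi$, choose a graph $G_\pi\supseteq E_M$ with $v^\pi(G_\pi)<v(G_\pi)-\varepsilon$. Let $u_x$ be uniform on the successors of $x$ in $G_\pi$. Define $M_\pi$ by the kernel $(1-S\beta)p(\cdot|x)+S\beta u_x$ at pairs reachable in $M$, and $u_x$ at the others.

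The support of $M_\pi$ is $G_\pi$, and its positive probabilities are at least $\beta$. By Lemma 1, $\pi$ is not $\varepsilon$-optimal in $M_\pi$.

A history of at most $n$ episodes is at least $(1-S\beta)^{nH}\ge e^{-2S\beta nH}$ times as likely under $M_\pi$ as under $M$. Let $\tau$ be the stopping time. Applying correctness on each $M_\pi$ and summing over the returned policy gives
$$\Pr\nolimits_M[\tau\le n]\le|\Pi|\,\delta\,e^{2S\beta nH}.\tag{5}$$
Take $\beta=\alpha$ and $n=\frac1{2SH\alpha}\log\frac1{2|\Pi|\delta}$, which we may assume positive. Then $\Pr_M[\tau>n]\ge1/2$, so $\mathbb E\tau\ge n/2$. ∎

## D Proofs for Worst Path RL

*Proof of Theorem 6(a).* The argument of Appendix B.3 remains valid at $\alpha=0$ and $m=1$, with likelihood factor $1$. It uses reliability only on the finitely many instances $M_G$, which do not depend on $K$. For a consistent algorithm we may take $\delta=\max_GR_{M_G}(K)/(HK)\to0$. This proves the lower bound.

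For the converse, use the algorithm from the upper bound of Theorem 4(a) with $m=1$. At $\alpha=0$ the fallback does not depend on $K$, and has bounded regret on each instance by Theorem 1(b). The regret on $M$ is at most $\Gamma_1+O_M(\xi)$, and $\xi$ is arbitrary.

In any $M'$, the graph $G_{M'}$ is never contradicted. A commitment therefore implies $v(G_{M'})\le v^*$. If $\pi^*$ is then suboptimal in $M'$, it has a trajectory of positive probability with total reward below $v^*$. The commitment ends in finite expected time, so the regret on $M'$ is bounded. ∎

*Proof of Theorem 6(b).* Deleting from $G_M$ the edge from a risky exit to $s_-$ gives a rival. Only that edge contradicts it, so the exit must be selected at least $1/(\upsilon\rho)$ times in expectation. Summing over risky exits gives $\Gamma_1\ge3HJ/(8\upsilon\rho)$. ∎

*Proof of Theorem 6(c).* Play uniformly random policies. Stop when some policy is $\varepsilon$-optimal for every graph containing the observed edges, and return it. The true support is one of these graphs, so the answer is correct. On an $\varepsilon$-decidable instance, the algorithm stops no later than the time all of $E_M$ has been seen, which has finite mean.

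On any other instance, (5) holds at $\alpha=0$ for every small $\beta>0$. Letting $\beta\to0$ and then $n\to\infty$ gives $\Pr_M[\tau<\infty]\le|\Pi|\delta$. ∎
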